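\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,url}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\pl}{\mathsf{pl}}
\newcommand{\R}{\mathbb{R}}

\title{On the square-root degree threshold of conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For some very simple polynomial non-conformity measures, the full conformal prediction region reduces to an order statistic. This article determines how far the degree $D$ of the measure can grow with the sample size $n$ before the benefits of that reduction are lost. If $D=o(\sqrt n)$, then, uniformly over all distributions and dimensions, (i) the coverage probability given the training data converges to the nominal level, (ii) the region is the solution set of a single inequality, up to a set of vanishing probability, and (iii) for a monotonic measure, the explicit jackknife+ interval has coverage probability at least $1-\alpha-o(1)$, in place of the general bound $1-2\alpha$. No stability, smoothness or moment condition is assumed. All three conclusions can fail when $D$ is of order $\sqrt n$. For $D\le\sqrt n$, the worst-case error in (i), averaged over confidence levels, is of exact order $(D^2/n)^{1/3}$.
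\end{abstract}

\section{Introduction}

\subsection{Conformal prediction and polynomial non-conformity measures}

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent observations from an arbitrary distribution $\prob$ on $\R^p\times\R$. We wish to predict $Y_{n+1}$ from $X_{n+1}$ and the bag $Z^n=\{Z_1,\dots,Z_n\}$, where $n\geq2$. A \emph{non-conformity measure} is a measurable real function $M(B,z)$ of a bag $B$ and an observation $z$. Full conformal prediction (Vovk et al.\ 2005) gives $Y_{n+1}$ a provisional value $y$ and computes
\[
\mu_i=M(Z^{n+1}\setminus\{Z_i\},Z_i),\qquad
\pl(y)=\frac{1}{n+1}\Big(1+\sum_{i=1}^n1\{\mu_i\ge\mu_{n+1}\}\Big).
\]
The region $C_\alpha=\{y:\pl(y)>\alpha\}$ contains $Y_{n+1}$ with probability at least $1-\alpha$. It consists of those $y$ that satisfy at least $k=\lfloor(n+1)\alpha\rfloor$ of the $n$ inequalities $\mu_i\ge\mu_{n+1}$.

Hong and Nasreddine (2025) single out three obstacles to using this region: exact determination, computational cost and shape. Their remedy is a quadratic polynomial $M$ for which, at fixed parameter values, every observation other than $Z_i$ and $Z_{n+1}$ cancels from $\mu_i-\mu_{n+1}$. The $n$ solution sets are then nested, and $C_\alpha$ is the solution set of one inequality, selected by an order statistic. In the absence of ties, its coverage probability given $Z^n$ has a beta distribution concentrated near $1-\alpha$ (Wilks 1941; Vovk 2012).

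The cancellation has a price: nothing but a threshold is learned from the data. A measure that fits a regression function or a density must let the observations interact. Hong and Nasreddine stop at their quadratic on grounds of parsimony, expecting higher-order polynomials to fragment the region. We ask how much parsimony is needed.

\subsection{Extant approaches to more complicated measures}

The first approach exploits the algebra of a particular estimator. It yields exact algorithms for ridge regression (Vovk et al.\ 2005) and the lasso (Lei 2019), but the output can be a union of many intervals.

The second approach removes the provisional observation from the bag. This gives cross-conformal prediction (Vovk 2015) and the jackknife+ (Barber et al.\ 2021; Gupta et al.\ 2022); Bhattacharyya et al.\ (2026) extend the idea to other approximations. The jackknife+ is an explicit interval, but without further assumptions its guarantee is only $1-2\alpha$. Moreover, Bian and Barber (2023) showed that both the jackknife+ and full conformal prediction can have very poor coverage given the training data.

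The third approach assumes that the algorithm is stable under the unknown distribution. Liang and Barber (2025) and Amann (2025) then obtain coverage given the training data, and Amann also justifies a shortcut formula for $C_\alpha$. These results either enlarge the region or require a density condition. Gibbs and Cand\`es (2025) treat high-dimensional regression under distributional assumptions. In classification, Devroye and Wagner (1979) had already shown that certain kernel rules are stable under every distribution. Their work is the closest in spirit to ours.

\subsection{Our contributions}

Our only assumption can be checked from the formula for $M$.

\begin{defn}
A real function of a bag has \emph{order at most $d$} if it is a finite sum of functions, each involving at most $d$ members of the bag. A $\{0,1\}$-valued function of a bag has \emph{degree at most $D$} if it is determined by finitely many indicators $1\{q_l\ge0\}$, where the orders of the $q_l$ add up to at most $D$. The measure $M$ has \emph{degree at most $D$} if, for all $z$ and $z'$, the functions
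\begin{equation}\label{eq:compare}
1\{M(B\cup\{z'\},z)\ge M(B\cup\{z\},z')\}
\quad\text{and}\quad
1\{M(B,z)\ge M(B,z')\}
\end{equation}
of a bag $B$ of size $n-1$ have degree at most $D$.
\end{defn}

A polynomial of degree $D$ in the data qualifies, whatever its coefficients and whatever $p$. The definition does not restrict how $M$ depends on any single observation, so every kernel density estimate with a fixed kernel has $D=1$. We consider four questions.

\begin{enumerate}
\item[(I)] For a measure of low degree, is the coverage probability given the training data close to the nominal level?
\item[(II)] Is $C_\alpha$ still described by a single inequality?
\item[(III)] Do these properties persist when $D$ is of order $\sqrt n$?
\item[(IV)] Does a monotonic measure of low degree yield an explicit interval of the desired shape, without splitting the sample or doubling $\alpha$?
\end{enumerate}

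We answer (I), (II) and (IV) in the affirmative, with finite-sample error bounds that vanish when $D=o(\sqrt n)$. The answer to (III) is negative. For (I) we find the exact worst-case rates in both $D$ and $n$.

One important ingredient is not ours. It is the asymptotic Gotsman--Linial conjecture, proved by OpenAI (2026) after work of Kane (2014) and others: if $q$ is a real polynomial of degree at most $d$, $\omega$ is uniform on $\{-1,1\}^L$, and $\omega^j$ is $\omega$ with its $j$-th sign reversed, then
\begin{equation}\label{eq:GL}
\sum_{j=1}^L\prob\big[1\{q(\omega)\ge0\}\ne1\{q(\omega^j)\ge0\}\big]\le8d\sqrt L .
\end{equation}
This bound makes each comparison of two scores stable, even when the scores themselves are not. A second-moment argument then gives the rate $(D^2/n)^{1/4}$. To reach the sharp exponent $1/3$, we smooth the comparisons and use randomized sorting to extract one ordering of the whole sample space from them.

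Section~2 answers Questions~(I)--(III), and Section~3 answers Question~(IV). Section~4 computes the degree of some common measures. Section~5 discusses the limits of the results. The Appendix contains a proof of \eqref{eq:GL}.

\section{Answers to Questions~(I)--(III)}

\subsection{Notation and three lemmas}

We treat two schemes together. The \emph{full scheme} uses the first comparison in \eqref{eq:compare}, and the \emph{cross scheme} uses the second. To break ties, each observation carries an independent uniform label, regarded as part of the observation. Put $g(z,z';B)=1$, and call $z$ \emph{stranger} than $z'$, if $z$ has the larger score, or an equal score and the larger label. Otherwise put $g(z,z';B)=0$. Then $g(z,z';\cdot)$ has degree at most $D$, and $g(z,z';B)+g(z',z;B)=1$ when the labels differ.

Write $Z^n_{-i}=Z^n\setminus\{Z_i\}$, and define
\[
N=\sum_{i=1}^ng(Z_i,Z_{n+1};Z^n_{-i}),\qquad
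\pl=\frac{1+N}{n+1},\qquad
F(\alpha)=\prob[\pl\le\alpha\mid Z^n].
\]
In the full scheme without ties, $F(\alpha)=\prob[Y_{n+1}\notin C_\alpha\mid Z^n]$. With ties, the right side is at most $F(\alpha)$, so all our upper bounds on miscoverage apply to the usual region.

A \emph{fresh} observation is an independent draw from $\prob$. For a fresh $Z'$, let $\pi(z;B)=\E\,g(Z',z;B)$. Throughout, $D\geq1$ is an integer,
\[
\beta=\frac{8D}{\sqrt{n-1}},\qquad \eta=\Big(\frac{D^2}{n}\Big)^{1/3},
\]
and $C$ is a universal constant whose value may change. The lemmas assume that $M$ has degree at most $D$.

The first lemma uses the block argument of Peres (2004); see also Diakonikolas et al.\ (2014).

\begin{lem}\label{lem:noise}
Fix $z,z'$, and let $B$ consist of $n-1$ fresh observations. The probability that $g(z,z';B)$ changes is at most
\begin{enumerate}
\item[(a)] $\beta$, if one given member of $B$ is replaced by a fresh observation;
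\item[(b)] $12D\sqrt{s/(n-1)}$, if $s$ given members are so replaced;
\item[(c)] $12D\sqrt\delta$, if each member is so replaced independently with probability $\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $s\geq1$ and $L=\lfloor(n-1)/s\rfloor\ge(n-1)/(2s)$. Choose $L$ disjoint blocks of $s$ positions, and draw two independent samples of size $n-1$. For $\omega\in\{-1,1\}^L$, form $B_\omega$ by taking block $j$ from the first or second sample according to $\omega_j$, and any remaining positions from the first.

Given the samples, a function of $B_\omega$ of order at most $d$ is a polynomial in $\omega$ of degree at most $d$. By \eqref{eq:GL} and the union bound,
\[
\sum_{j=1}^L\prob[g(z,z';B_\omega)\ne g(z,z';B_{\omega^j})]\le8D\sqrt L .
\]
After averaging over the samples, each term equals the probability in (b). That probability is therefore at most $8D/\sqrt L$, which gives (a) and (b). For (c), condition on the set of replaced positions and use Jensen's inequality.
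\end{proof}

The next proof smooths $g$ by resampling. That resampling stabilizes an algorithm is familiar from bagging (Soloff et al.\ 2024); here it serves only the analysis.

\begin{lem}\label{lem:loo}
In both schemes, $G=N/n-\pi(Z_{n+1};Z^n_{-1})$ satisfies
\[
(\E G^2)^{1/2}\le1.8\sqrt\beta\qquad\text{and}\qquad \E|G|\le C\eta .
\]
\end{lem}

\begin{proof}
Condition on $Z_{n+1}=z$. Put $g_i=g(Z_i,z;Z^n_{-i})$ and $\pi_i=\E[g_i\mid Z^n_{-i}]=\pi(z;Z^n_{-i})$, so that
\[
G=\frac1n\sum_i(g_i-\pi_i)+\frac1n\sum_i(\pi_i-\pi_1).
\]
Lemma~\ref{lem:noise}(a) gives $\E(\pi_i-\pi_1)^2\le\E|\pi_i-\pi_1|\le\beta$.

Let $g_i=\sum_{I\subseteq\{1,\dots,n\}}g_{i,I}$ be the orthogonal Hoeffding decomposition, and put $v_I=\E g_{1,I}^2$. Let $\tilde g_i$ be the conditional mean, given $Z^n$, of $g_i$ after each member of $Z^n_{-i}$ is resampled with probability $\delta$. Then
\[
\xi_i:=\tilde g_i-\E[\tilde g_i\mid Z^n_{-i}]=\sum_{I\ni i}(1-\delta)^{|I|-1}g_{i,I}.
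\]
A given $I$ occurs in only $|I|$ of these sums. Orthogonality, the Cauchy--Schwarz inequality and symmetry give
\begin{equation}\label{eq:hoeffding}
\E\Big(\frac1n\sum_i\xi_i\Big)^2\le\frac1n\sum_{I\ni1}|I|(1-\delta)^{2(|I|-1)}v_I .
\end{equation}

First take $\delta=0$, so that $\xi_i=g_i-\pi_i$. For $j\ne1$, the sum $\sum_{I\ni j}v_I$ is half the probability that resampling $Z_j$ changes $g_1$. Hence \eqref{eq:hoeffding} is at most $1/n+\beta/2\le5\beta/8$. This proves the first bound.

For the second we may assume $\eta\le1$. Take $\delta=\eta^2/D^2$. Since $g_i$ is $\{0,1\}$-valued, Lemma~\ref{lem:noise}(c) gives $\E|g_i-\tilde g_i|\le12\eta$. Consequently $\E|g_i-\pi_i-\xi_i|\le24\eta$, and
\[
\sum_I\big\{1-(1-\delta)^{|I\setminus\{1\}|}\big\}v_I=\E[g_1(g_1-\tilde g_1)]\le12\eta .
\]
For integers $t\ge0$ we have $(t+1)(1-\delta)^{2t}\le1+\{1-(1-\delta)^t\}/\delta$. Thus \eqref{eq:hoeffding} is at most $1/n+12\eta/(n\delta)\le13\eta^2$. It follows that $\E|G|\le28\eta+\beta\le40\eta$.
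\end{proof}

In the full scheme the relation $g(\cdot,\cdot\,;B)$ may contain cycles, because each of the two points enters the score of the other. The third lemma shows that it is nevertheless close to a linear order.

We use the following theorem of Ailon et al.\ (2008). Run quicksort with uniformly random pivots on a finite tournament. Then the expected number of pairs on which the output contradicts the tournament is at most three times the minimum over all linear orders. Ailon and Mohri (2008) used quicksort in a similar way to turn pairwise preferences into rankings.

\begin{lem}\label{lem:sort}
Let $B$ consist of $n-1$ fresh observations. In both schemes there is a function $U$, determined by $\prob$, $B$ and auxiliary fresh observations, with the following properties. For fresh $Z$ and $Z'$, the variable $U(Z)$ is uniform on $(0,1)$ given $B$ and the auxiliary observations, and
\[
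\prob\big[g(Z',Z;B)\ne1\{U(Z')<U(Z)\}\big]\le C\eta,\qquad
\E|\pi(Z;B)-U(Z)|\le C\eta .
\]
\end{lem}

\begin{proof}
The second bound follows from the first by averaging over $Z'$. If $\eta>1/2$, let $U$ be the label. Otherwise put $m=\lceil1/\eta\rceil$. Since $n^{-1/3}\le\eta\le1/2$, we have $2\le m\le n/2$.

Draw fresh $W_1,\dots,W_{2m}$. Start with the whole sample space as one cell. At step $t$, split the cell containing $W_t$ into the points $z$ with $g(z,W_t;B)=1$, placed first, and the remaining points. After $m$ steps, order the sample space by cell, and within each cell by label. Let $U(z)$ be the probability of the set of points preceding $z$. Labels have no atoms, so $U(Z)$ is conditionally uniform. The order can contradict $g$ on a pair in two ways.

\emph{The two points lie in the same cell.} Let $\sigma_t$ be the sum of the squared cell probabilities after $t$ steps. If the next pivot falls in a cell of probability $s$, it splits that cell in random proportions $a$ and $1-a$. Here $\E a=1/2$. Also $\E a^2\le1/3$, since at most one of three points is less strange than both others. The expected decrease is thus $2s^2\E[a(1-a)]\ge s^2/3$. Summing over cells and using $\sum s^3\ge(\sum s^2)^2$ gives
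\[
\E\sigma_{t+1}\le\E\sigma_t-(\E\sigma_t)^2/3 .
\]
By induction, $\E\sigma_m\le3/(m+3)\le3\eta$.

\emph{The two points lie in different cells, in the wrong order.} Call the probability of this event $\rho$. Continuing the splitting through step $2m$ runs quicksort on $W_1,\dots,W_{2m}$, with the smallest index in each sublist as pivot. Given $B$ and the unordered set of the $W_t$, these pivots are uniformly random. Counting only the pairs among $W_{m+1},\dots,W_{2m}$, we get $\binom m2\rho\le3\,\E\,\mathrm{OPT}$, where $\mathrm{OPT}$ is the least number of pairs on which a linear order of the $2m$ points contradicts $g(\cdot,\cdot\,;B)$.

In the cross scheme $\mathrm{OPT}=0$. In the full scheme, form a bag of size $n+1$ from $W_1,\dots,W_{2m}$ and the last $n+1-2m$ members of $B$. Order the $W_t$ by their non-conformity scores in this bag, breaking ties by label. This order compares $W_a$ with $W_b$ through $g(W_a,W_b;B')$, where $B'$ is $B$ with $2m-2$ members replaced by the other $W_t$. By Lemma~\ref{lem:noise}(b),
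\[
\E\,\mathrm{OPT}\le\binom{2m}2\,12D\sqrt{2m/n}\le\binom{2m}2\,24\eta .
\]
Hence $\rho\le C\eta$.
\end{proof}

\subsection{Answers to questions regarding measures of low degree}

\noindent\textbf{Answer to Question (I): Yes, at all confidence levels simultaneously.}

\begin{thm}\label{thm:cover}
Suppose $M$ has degree at most $D$, and let $K=\sup_{0<\alpha<1}|F(\alpha)-\alpha|$. In both schemes and for every $\prob$,
\begin{equation}\label{eq:tail}
\E K^3\le27\beta,\qquad\text{so that}\qquad
\prob[K\ge t]\le\frac{216\,D}{t^3\sqrt{n-1}}\quad(t>0),
\end{equation}
and
\begin{equation}\label{eq:mean}
\E\int_0^1|F(\alpha)-\alpha|\,d\alpha\le C\Big(\frac{D^2}{n}\Big)^{1/3}.
\end{equation}
\end{thm}

\begin{proof}
Put $B=Z^n_{-1}$ and $\pi=\pi(Z_{n+1};B)$. Note that $|\pl-N/n|\le1/(n+1)$.

Take $U$ from Lemma~\ref{lem:sort}. The variable $V=U(Z_{n+1})$ is uniform given $Z^n$, so the left side of \eqref{eq:mean} is at most
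\[
\E\int_0^1|1\{\pl\le\alpha\}-1\{V\le\alpha\}|\,d\alpha=\E|\pl-V| .
\]
This is at most $C\eta$ by Lemmas~\ref{lem:loo} and \ref{lem:sort}.

For \eqref{eq:tail}, first condition on $B$. We have $\E\pi=1/2$. For a set $S$ of probability $s$, counting only comparisons within $S$ gives $\E[\pi1\{Z_{n+1}\in S\}]\ge s^2/2$, as in Landau (1953). Applied to the event $\{\pi<a\}$, this gives $\E(a-\pi)_+\le a^2/2$ for $0\le a\le1$. So $\pi$ is below the uniform distribution in the convex order. By Strassen (1965), it can be coupled with a uniform $V'$ satisfying $\E[V'\mid\pi]=\pi$. Then
\[
\E(V'-\pi)^2=\tfrac13-\E\pi^2=\tfrac13\theta(B),
\]
where $\theta(B)$ is the probability that three fresh points form a cycle under $g(\cdot,\cdot\,;B)$. The last equality holds because a triple is acyclic exactly when one of its points is less strange than both others.

In the cross scheme $\theta(B)=0$. In the full scheme, replace the first member of $B$, in each of the three comparisons, by the point not being compared. The new comparisons come from the scores of one bag of size $n+1$, so they are acyclic. Lemma~\ref{lem:noise}(a) gives $\E\theta(B)\le3\beta$.

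Let $Q$ be the quantile function of $F$. The quadratic Wasserstein distance from $F$ to the uniform distribution is $\{\int_0^1(Q(u)-u)^2du\}^{1/2}$. The triangle inequality and Lemma~\ref{lem:loo} give
\[
\Big\{\E\int_0^1(Q(u)-u)^2du\Big\}^{1/2}\le\frac1{n+1}+1.8\sqrt\beta+\sqrt\beta\le3\sqrt\beta .
\]
If $F(a)=a+t$ with $t>0$, then $Q\le a$ on $(a,a+t)$. If $F(a)=a-t$, then $Q\ge a$ on $(a-t,a)$. In either case the integral is at least $t^3/3$. Hence $\E K^3\le27\beta$.
\end{proof}

\bigskip
\noindent\textbf{Answer to Question (II): Yes, up to a set of small probability.}

\medskip
For $1\le k,i\le n$, define in the full scheme
\[
d(k,i)=\prob\big[1\{N\ge k\}\ne g(Z_i,Z_{n+1};Z^n_{-i})\mid Z^n\big].
\]
Without ties, this is the conditional probability that $Y_{n+1}$ lies in the symmetric difference of $C_{k/(n+1)}$ and $\{y:\mu_i\ge\mu_{n+1}\}$.

A suitable index can be found with one spare observation $Z_0$. Compute the scores once in the bag $Z^n\cup\{Z_0\}$, and let $Z_{i_k}$ be the $k$-th strangest of $Z_1,\dots,Z_n$ in that bag. The index $i_k$ depends on neither $X_{n+1}$ nor $y$.

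\begin{thm}\label{thm:single}
Suppose $M$ has degree at most $D$. For every $\prob$,
\[
\frac1n\sum_{k=1}^n\E\,d(k,i_k)\le C\Big(\frac{D^2}{n}\Big)^{1/3}
\qquad\text{and}\qquad
\E\max_k\min_i d(k,i)\le C\Big(\frac{D^2}{n}\Big)^{1/6}.
\]
\end{thm}

\begin{proof}
We may assume $\eta\le1/2$. Define $R_i$ by $R_{i_k}=k$, and let
\[
\mathcal E_i=\big\{g(Z_i,Z_{n+1};Z^n_{-i})\ne1\{R_i\le N\}\big\}.
\]
The first quantity in the theorem is the average of the $\prob[\mathcal E_i]$. These probabilities are equal by symmetry, so we may average over $i\le m=\lceil1/\eta\rceil$ only.

Let $B^*$ consist of $Z_{m+1},\dots,Z_n$ and $m-1$ fresh observations, and apply Lemma~\ref{lem:sort} to $B^*$. The variables $V=U(Z_{n+1})$ and $V_i=U(Z_i)$, $i\le m$, are independent and uniform. For $i\le m$, the bag $Z^n_{-i}$ is $B^*$ with $m-1$ members replaced, and both bags are independent of $(Z_i,Z_{n+1})$. By Lemma~\ref{lem:noise}(b), passing from one bag to the other changes a comparison with probability at most $C\eta$. Therefore
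\begin{equation}\label{eq:pair}
\prob\big[g(Z_i,Z_{n+1};Z^n_{-i})\ne1\{V_i<V\}\big]\le C\eta .
\end{equation}

Put $\epsilon=|N/n-V|$ and $\epsilon_i=|R_i/n-V_i|$. The same change of bag, together with Lemmas~\ref{lem:loo} and \ref{lem:sort}, gives $\E\epsilon\le C\eta$. It also gives $\E\epsilon_i\le C\eta$, because $R_i$ is within one of the count $N$ for the test point $Z_i$ and the training bag $\{Z_0\}\cup Z^n_{-i}$.

If $1\{V_i<V\}\ne1\{R_i\le N\}$, then $|V_i-V|\le2\epsilon_i$ or $|V_i-V|\le2\epsilon$. The first event has probability at most $4\E\epsilon_i$, since $V$ is uniform given $(V_i,\epsilon_i)$. For the second event, $\epsilon$ may depend on the $V_i$, so we need a bound that holds for all radii.

Let $T_l$ count the $i\le m$ with $|V_i-V|\le l/(2m)$. Given $V$, it is binomial with mean at most $l$. Since $x_+\le e^{x-1}$,
\[
\E\sum_{l\ge1}(T_l-2l)_+\le\sum_{l\ge1}e^{(e-3)l-1}<2 .
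\]
Taking $l=\lfloor4m\epsilon\rfloor+1$ gives
\[
\frac1m\sum_{i\le m}\prob[|V_i-V|\le2\epsilon]\le8\,\E\epsilon+\frac4m\le C\eta .
\]
With \eqref{eq:pair}, this proves the first bound.

For the second, let $\bar d=n^{-1}\sum_kd(k,i_k)$. Each $k$ lies in a window of $\lceil n\sqrt\eta\,\rceil$ consecutive indices, and some $k'$ in that window has $d(k',i_{k'})\le\bar d/\sqrt\eta$. The events $\{N\ge k\}$ and $\{N\ge k'\}$ are nested, and their conditional probabilities differ by at most $\sqrt\eta+2K$. Hence
\[
\max_k\min_id(k,i)\le\bar d/\sqrt\eta+\sqrt\eta+2K .
\]
Take expectations and use $\E K\le3\beta^{1/3}\le C\sqrt\eta$.
\end{proof}

\noindent\textbf{Remark.} Suppose $M$ is a polynomial of degree $D$ in the data and ties have probability zero. Counting the roots of all $n$ inequalities bounds the number of components of $C_\alpha$ only by about $nD/2$. A single inequality has at most $\lfloor D/2\rfloor+1$ components. So for $D=o(\sqrt n)$, any fragmentation beyond that number affects a set of vanishing probability. Likewise, if each inequality defines an interval, then $C_\alpha$ is an interval up to such a set.

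\subsection{Answer to the question regarding measures of high degree}

\noindent\textbf{Answer to Question (III): No. Moreover, the rates in Theorem~\ref{thm:cover} are sharp.}

\begin{thm}\label{thm:lower}
Fix $0<\alpha_0<1$. There are $c>0$ and $n_0$, depending only on $\alpha_0$, such that for $n\ge n_0$ and $1\le D\le\sqrt n$ each of the following holds for some $\prob$ and some polynomial measure $M$ of degree at most $D$ in the sense of the Definition:
\begin{enumerate}
\item[(a)] $\prob[F(\alpha_0)\ge\alpha_0+c]\ge cD/\sqrt n$;
\item[(b)] $\E|F(\alpha)-\alpha|\ge c(D^2/n)^{1/3}$ whenever $|\alpha-\alpha_0|\le c$;
\item[(c)] $n^{-1}\sum_k\E\min_id(k,i)\ge cD/\sqrt n$.
\end{enumerate}
Ties have probability zero. In (a) and (b), $M(B,(x,y))$ is increasing in $y$, and the conclusions hold in both schemes.
\end{thm}

\begin{proof}
Constants in this proof may depend on $\alpha_0$. Let $r=\lfloor(D-1)/4\rfloor$, so that $4r+1\le D$ and $2r+1\ge D/4$. Put
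\begin{equation}\label{eq:q}
q(t)=\prod_{l=-2r}^{2r}(2t-2l+1).
\end{equation}
At integers $|q(t)|\ge1$. The sign of $q(t)$ is $(-1)^t$ for $|t|\le2r$, positive for $t>2r$, and negative for $t<-2r$. Thus $q$ imitates, on a short range, the modular arithmetic used by Bian and Barber (2023). In all parts, $Y$ is uniform on $(0,1)$ and independent of $X$.

\emph{Construction for (a) and (b).} Let $w=\min\{\alpha_0,1-\alpha_0\}/2$, and let $L\geq1$ be an integer. Let $X\in\R^L$ equal each of the signed unit vectors $\pm e_j$ with probability $w/(2L)$, and $0$ otherwise. Define
\[
M(B,(x,y))=y+\|x\|^2\,q\Big(\sum_{(x',y')\in B}\langle x,x'\rangle\Big).
\]
Call a point \emph{neutral} if $x=0$. Any other point is \emph{high} or \emph{low} according as its value of $q$ is positive or negative. High points score above all neutral points, and low points below them.

Let $m_j$ be the number of training points with $X_i=\pm e_j$, let $S_j$ be the sum of their signs, and put $A=\sum_jm_j$. In either scheme, in a comparison with a neutral point, a test point at $\sigma e_j$ is high if $q(\sigma S_j)>0$, and a training point at $\sigma e_j$ is high if $q(\sigma S_j-1)>0$. Let $H_j$ count the high training points in group $j$, and put $H=\sum_jH_j$. Define
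\[
h_j=\frac w{2L}\big(1\{q(S_j)>0\}+1\{q(-S_j)>0\}\big),\qquad
\Delta_j=h_j-\frac{H_j}n,\qquad \Delta=\sum_j\Delta_j .
\]

Suppose $|\alpha-\alpha_0|\le w/2$ and $A\le5wn/4$. For large $n$, the index $k=\lfloor(n+1)\alpha\rfloor$ satisfies $A<k\le n-A$. A high test point has $N\le A$ and is not covered. A low one has $N\ge n-A$ and is covered. A neutral one fails to be covered exactly when its response exceeds $Y^*$, the $(k-H)$-th largest neutral training response. Hence
\[
F(\alpha)=\sum_jh_j+(1-w)(1-Y^*).
\]
Given the predictors, $1-Y^*$ has a beta distribution with mean $(k-H)/(n-A+1)$ and variance $O(1/n)$. Therefore, on $\{A\le5wn/4\}$,
\begin{equation}\label{eq:remainder}
\E\big[\,|F(\alpha)-\alpha-\Delta|\ \big|\ X_1,\dots,X_n\big]=O\big(n^{-1/2}+|A-wn|/n\big).
\end{equation}
If $m_j$ is even, then so is $S_j$, and the sign pattern of $q$ gives
\begin{equation}\label{eq:jump}
\Delta_j=\frac wL\ \text{ if }|S_j|\le2r,\qquad
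\Delta_j\le\frac w{2L}\ \text{ if }|S_j|>2r .
\end{equation}

\emph{Part (a).} Take $L=1$. By the local limit theorem, the event that $A$ is even, $|A-wn|\le n^{2/3}$ and $|S_1|\le2r$ has probability at least $cD/\sqrt n$. On this event $\Delta=w$. By \eqref{eq:remainder}, $F(\alpha_0)\ge\alpha_0+w/2$ then holds with conditional probability at least $1/2$ for large $n$.

\emph{Part (b).} Take $L=\lceil1/\eta\rceil$ and $s=wn/L$, so that $s\ge wn^{2/3}/2$. Call group $j$ \emph{good} if $m_j$ is even and $s/2\le m_j\le2s$. For large $n$, this has probability at least $1/3$. In a good group, $(2r+1)/\sqrt{m_j}$ lies between two positive constant multiples of $\eta\le1$. So $\rho_j=\prob[|S_j|\le2r\mid m_j]$ satisfies $2\rho_j(1-\rho_j)\ge c_1\eta$ for some constant $0<c_1<1$.

Given the group sizes, draw all signs again independently, obtaining $\Delta_j'$ and $\Delta'$. The differences $\Delta_j-\Delta_j'$ are conditionally independent and symmetric, so
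\[
2\E|\Delta|\ge\E|\Delta-\Delta'|\ge\E\max_j|\Delta_j-\Delta_j'| .
\]
By \eqref{eq:jump}, each good group independently has $|\Delta_j-\Delta_j'|\ge w/(2L)$ with probability at least $c_1\eta$. Let $L'$ be the number of good groups, so that $\E L'\geq L/3$. By concavity in $L'$, the probability that this happens in some group is at least
\[
\E\{1-(1-c_1\eta)^{L'}\}\ge\tfrac13\{1-(1-c_1\eta)^L\}\ge\tfrac13(1-e^{-c_1}).
\]
Thus $\E|\Delta|\ge c\eta$. By \eqref{eq:remainder} and $\prob[A>5wn/4]=O(1/n)$, we have $\E|F(\alpha)-\alpha-\Delta|=O(n^{-1/2})$. This is negligible because $\eta\ge n^{-1/3}$.

\emph{Part (c).} Let $X$ be uniform on $\{0,1\}$, and take
\[
M(B,(x,y))=y\,q\Big(x+\sum_{(x',y')\in B}x'-\lfloor n/2\rfloor\Big).
\]
Put $S=\sum_{i\le n}X_i-\lfloor n/2\rfloor$. Then $\mu_i=Y_i\,q(S+X_{n+1})$ for all $i$. The event $-2r-1\le S\le2r-1$ has probability at least $cD/\sqrt n$. On it, $q(S)$ and $q(S+1)$ have opposite signs, so $\prob[\mu_i\ge\mu_{n+1}\mid Z^n]=1/2$ for every $i\le n$. Hence $\min_id(k,i)\ge|\prob[N\ge k\mid Z^n]-1/2|$.

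Given the predictors, $N$ is uniform on $\{0,\dots,n\}$. By Jensen's inequality,
\[
\E\min_id(k,i)\ge\frac{cD}{\sqrt n}\Big|\frac12-\frac k{n+1}\Big| .
\]
Averaging over $k$ completes the proof.
\end{proof}

\noindent\textbf{Remark.} For $1\le D\le\sqrt n$, the worst case of the left side of \eqref{eq:mean} is therefore of exact order $(D^2/n)^{1/3}$. For each sufficiently small fixed $t$, the worst case of $\prob[K\ge t]$ is of exact order $D/\sqrt n$. In particular, even measures with $D=1$ can miss the rate $n^{-1/2}$ of an order statistic.

\section{Proposed strategy}

Hong and Nasreddine (2025) showed that a monotonic $M$ need not make $C_\alpha$ an interval. The reason is that $y$ enters $\mu_i$ through the bag. In the cross scheme it does not, so the shape is governed by the function $y\mapsto M(B,(x,y))$ alone. When an exact interval is required, we therefore recommend the cross scheme with a measure of low degree.

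Suppose that each set
\[
I_i=\{y:M(Z^n_{-i},(X_{n+1},y))\le M(Z^n_{-i},Z_i)\}
\]
is a closed interval. Put $l_i=\inf I_i$ and $u_i=\sup I_i$, with infinite values allowed. For $k=\lfloor(n+1)\alpha\rfloor$, define
\[
J_\alpha=\{y\in\R:l_{(k)}\le y\le u_{(n+1-k)}\},
\]
where the subscripts denote increasing order statistics. Put $J_\alpha=\R$ if $k\le0$.

An increasing measure gives a lower half-line, and a decreasing measure gives an upper half-line. The absolute residual $|y-f_B(x)|$ of a fitted function $f_B$ gives a bounded interval, with
\[
l_i,\,u_i=f_{Z^n_{-i}}(X_{n+1})\mp|Y_i-f_{Z^n_{-i}}(X_i)| .
\]
This takes $n$ fits and no search over $y$. The interval is the jackknife+ of Barber et al.\ (2021), in the general form of Gupta et al.\ (2022). What is new is its guarantee.

\bigskip
\noindent\textbf{Answer to Question (IV): Yes, with a vanishing adjustment of the level if $D=o(\sqrt n)$. This range cannot be enlarged.}

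\begin{thm}\label{thm:interval}
Suppose $M$ has degree at most $D$ and the sets $I_i$ are closed intervals. Put $\gamma=6(D/\sqrt{n-1})^{1/3}$. For every $\prob$, every $0<\alpha<1$ and every $t>0$,
\[
\prob[Y_{n+1}\in J_{\alpha-\gamma}]\ge1-\alpha
\]
and
\[
\prob\Big[\sup_{0<a<1}\big\{\prob[Y_{n+1}\notin J_a\mid Z^n]-a\big\}\ge t\Big]\le(\gamma/t)^3 .
\]
If $M$ is monotonic in $y$ and ties have probability zero, then $\prob[Y_{n+1}\notin J_\alpha\mid Z^n]$ also satisfies the two-sided bounds \eqref{eq:tail} and \eqref{eq:mean}.
\end{thm}

\begin{proof}
Use the cross scheme. If $N\ge k$, then $Y_{n+1}$ lies in at least $k$ of the $I_i$, and hence in $J_\alpha$. Thus $\prob[Y_{n+1}\notin J_\alpha\mid Z^n]\le F(\alpha)\le\alpha+K$ at every level. Both displays follow from $\E K^3\le27\beta=\gamma^3$. For a monotonic measure the $I_i$ are nested, so without ties the first inequality is an equality.
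\end{proof}

\begin{thm}\label{thm:marginal}
Fix $\kappa>0$ and $0<\alpha_0<1$. There is $c>0$ such that, for all large $n$, some increasing polynomial measure of degree at most $\kappa\sqrt n$, some $\prob$ and some $\alpha<\alpha_0$ satisfy $\prob[Y_{n+1}\notin J_\alpha]\ge\alpha+c$.
\end{thm}

\begin{proof}
Let $w=\alpha_0/4$. Let $X\in\R^3$ equal each of the unit vectors $e_0,e_1,e_2$ with probability $w$, and $0$ otherwise. Indices are taken modulo $3$. Let $Y$ be uniform on $(0,1)$ and independent of $X$. Use \eqref{eq:q} with $r=\lfloor(\kappa\sqrt n-1)/4\rfloor$, and define
\[
t_a(B)=\sum_{(x',y')\in B}x'_a-\lfloor wn\rfloor,\qquad
M(B,(x,y))=y+\sum_{a=0}^2x_a\{\Lambda+q(t_{a+1}(B))\},
\]
where $\Lambda=1+\max_{|t|\le n}|q(t)|$. Compare every two of the $n+1$ observations in the cross scheme, using the others as the bag. Let $\theta$ be the probability that $Z_1,Z_2,Z_3$ form a cycle.

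Let $B_0=\{Z_4,\dots,Z_{n+1}\}$. Consider the event that $(X_1,X_2,X_3)=(e_0,e_1,e_2)$ and all three $t_a(B_0)$ are even and lie in $[-2r,2r-2]$. By the multinomial local limit theorem, its probability is bounded away from zero. On this event, when the points at $e_a$ and $e_{a+1}$ are compared, their values of $q$ are
\[
q(t_{a+1}(B_0))\ge1\qquad\text{and}\qquad q(t_{a+2}(B_0)+1)\le-1 .
\]
So the three points form a cycle, and $\theta$ is bounded away from zero.

By exchangeability, $\E[N(N-1)]=n(n-1)(1-\theta)/3$. Hence
\[
\int_0^12\alpha\{\prob[\pl\le\alpha]-\alpha\}\,d\alpha=\tfrac13-\E\,\pl^2=\tfrac13\theta+O(1/n).
\]
For large $n$, some $\alpha$ therefore has $\prob[Y_{n+1}\notin J_\alpha]=\prob[\pl\le\alpha]\ge\alpha+\theta/4$.

Finally, the points with $X=0$ are linearly ordered and less strange than all others. If there are at most $k$ others, then exactly $k$ of the $n+1$ points have fewer than $k$ stranger points. So $\prob[\pl\le\alpha]\le\alpha+o(1)$ uniformly over $\alpha\ge4w$, and the level found above is smaller than $\alpha_0$.
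\end{proof}

\section{Illustration}

The order of a product is at most the sum of the orders of its factors, and fixing a member of the bag does not increase the order. These two facts usually suffice to bound $D$.

\subsection*{Example~A}
Let $M(B,z)=\sum_{u\in B}\phi(u,z)$ for any measurable $\phi$. Then $D=1$. This includes the kernel density measure of Lei et al.\ (2013), in any dimension and with any bandwidth chosen in advance, whether or not the estimate is consistent. The rate in \eqref{eq:mean} is $n^{-1/3}$. More generally, a $U$-statistic of order $d$ in the bag has $D\le d$.

\subsection*{Example~B}
Let $M$ be a signed or absolute residual, and suppose $f_B(x)$ is a ratio of functions of order at most $d$ with positive denominator. Clearing denominators, and squaring if necessary, shows that $D\le4d$.

The Nadaraya--Watson estimator with a positive kernel has $d=1$. Ridge regression has $d\le p$ by Cramer's rule, so the bounds vanish for $p=o(\sqrt n)$, uniformly over positive penalties and designs. For linear or kernel least squares, $t$ steps of gradient descent with a preassigned starting point and step sizes give $d\le t$. The bounds then vanish for $t=o(\sqrt n)$ in any dimension.

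\subsection*{Example~C}
Suppose $M$ is a fixed semi-algebraic function of $z$, some tuning parameters and finitely many sums $\sum_{u\in B}\phi_l(u)$. By the Tarski--Seidenberg theorem, each comparison in \eqref{eq:compare} is a Boolean combination of polynomial inequalities in these sums. Their number and degrees depend on neither $n$ nor the parameter values, so $D$ is bounded. For fixed $p$, this covers residuals of the elastic net. It also covers discontinuous procedures such as best subset selection, with a semi-algebraic rule for choosing among minimizers.

\section{Concluding remarks}

A non-conformity measure need not be so simple that the rest of the bag cancels from each comparison. For every measure of degree $o(\sqrt n)$, the conformal region inherits, up to a vanishing error, the conditional coverage and the single-inequality description of an order statistic. At degree of order $\sqrt n$, a polynomial can detect the parity of a count over its typical range, and both properties can fail.

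Theorems~\ref{thm:cover} and \ref{thm:single} use no structure of the sample space, so they also cover vector responses and unsupervised learning. By de Finetti's theorem, they apply to an infinite exchangeable sequence conditionally on its directing distribution. The first conclusion of Theorem~\ref{thm:interval} then holds unconditionally.

The results have three limits. First, Theorem~\ref{thm:single} is a statement about probability, and it does not make the full conformal region exactly an interval. Second, the constants are conservative: the adjustment $\gamma$ improves on the $1-2\alpha$ guarantee only for very large $n$. Third, at a single fixed level we have shown only that the worst case of $\E|F(\alpha)-\alpha|$ lies between constant multiples of $(D^2/n)^{1/3}$ and $(D^2/n)^{1/6}$. We do not know its exact order.

\section{Appendix}

The bound \eqref{eq:GL} is due to OpenAI (2026). Since that source is a preprint, we include a proof. Neither the result nor the operator method below is ours.

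\begin{proof}[Proof of \eqref{eq:GL}]
After adding a small positive constant, we may assume that $q$ has no zero on the cube. Let $f$ be its sign, and let $\mathcal I$ be the left side of \eqref{eq:GL}. For matrices indexed by the cube, write $\|T\|^2=2^{-L}\sum_{\omega,\omega'}|T_{\omega\omega'}|^2$.

Let $\mathcal V_r$ be the space of functions $\sqrt{|q|}\,b$, where $b$ is a polynomial of degree at most $r$, and let $\mathcal V_{-1}=\{0\}$. Let $\Pi_r$ be the orthogonal projection onto $\mathcal V_r\cap\mathcal V_{r-1}^\perp$; it has rank $\binom Lr$. Put $T=\sum_{r=0}^L(r-L/2)\Pi_r$, so that $\|T\|^2=L/4$. Let $a_l$ be the contribution to $\|T\|^2$ of the pairs at Hamming distance $l$. Let $a_1'$ be the part of $a_1$ from pairs on which $f$ differs.

Let $E_j$ be multiplication by $\omega_j$. It is self-adjoint and maps $\mathcal V_r$ into $\mathcal V_{r+1}$, so $\Pi_rE_j\Pi_s=0$ for $|r-s|>1$. With the unitary matrix $O=\sum_r\mathrm i^r\Pi_r$, where $\mathrm i^2=-1$, it follows that
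\[
TE_j-E_jT=(OE_jO^*-O^*E_jO)/(2\mathrm i).
\]
This matrix has operator norm at most $1$, and its entries are $T_{\omega\omega'}(\omega'_j-\omega_j)$. Hence $|T_{\omega\omega'}|\le1/2$ for $\omega\ne\omega'$, which gives $a_1\le a_1'+(L-\mathcal I)/4$. Summing the squared norms over $j$ gives $\sum_lla_l\le L/4=\sum_la_l$, so $\sum_{l\ge2}a_l\le a_0$. Therefore $L/4\le2a_0+a_1$, and
\[
\mathcal I\le8(a_0+a_1').
\]

Let $\chi=\prod_j\omega_j$, and let $H$ be multiplication by $f\chi$. The entries of $TH+HT$ equal $\pm2T_{\omega\omega'}$ on the diagonal and on neighboring pairs where $f$ differs. Thus $\mathcal I\le2v$, where $v=\|TH+HT\|^2$.

Since $\chi$ is orthogonal to all polynomials of degree below $L$, we have $\Pi_rH\Pi_s=0$ for $r+s+d<L$. The numbers $\|\Pi_rH\Pi_s\|^2$ form the distribution of a pair $(R,S)$ whose marginals are both binomial with parameters $L$ and $1/2$. Moreover $R+S+d\ge L$ and $v=\E(R+S-L)^2$.

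Put $\zeta=R-L/2$ and $\zeta'=L/2-S$. They have the same distribution, and $\zeta+d\ge\zeta'$. Using $(a-b)^2\le2(a|a|-b|b|)$ for $a\ge b$, we obtain
\begin{align*}
v+d^2=\E(\zeta+d-\zeta')^2
&\le2\,\E\big[(\zeta+d)|\zeta+d|-\zeta|\zeta|\big]\\
&=4\int_0^d\E|\zeta+t|\,dt\le2d\sqrt L+2d^2 .
\end{align*}
So $\mathcal I\le4d\sqrt L+2d^2$, which proves \eqref{eq:GL} for $d\le\sqrt L$. For $d>\sqrt L$, the trivial bound $\mathcal I\le L$ suffices.
\end{proof}

\section*{References}
\begin{description}

\item{} Ailon, N., Charikar, M.~and Newman, A.~(2008). Aggregating inconsistent information: ranking and clustering. \emph{Journal of the ACM}~55(5), Article 23.

\item{} Ailon, N.~and Mohri, M.~(2008). An efficient reduction of ranking to classification. \emph{Proceedings of the 21st Conference on Learning Theory}.

\item{} Amann, N.~(2025). Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272.

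\item{} Barber, R.F., Cand\`es, E.J., Ramdas, A.~and Tibshirani, R.J.~(2021). Predictive inference with the jackknife+. \emph{Annals of Statistics}~49(1), 486--507.

\item{} Bhattacharyya, A., Zhang, B.~and Barber, R.F.~(2026). Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.

\item{} Bian, M.~and Barber, R.F.~(2023). Training-conditional coverage for distribution-free predictive inference. \emph{Electronic Journal of Statistics}~17(2), 2044--2066.

\item{} Devroye, L.~and Wagner, T.J.~(1979). Distribution-free performance bounds for potential function rules. \emph{IEEE Transactions on Information Theory}~25(5), 601--604.

\item{} Diakonikolas, I., Raghavendra, P., Servedio, R.A.~and Tan, L.-Y.~(2014). Average sensitivity and noise sensitivity of polynomial threshold functions. \emph{SIAM Journal on Computing}~43(1), 231--253.

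\item{} Gibbs, I.~and Cand\`es, E.J.~(2025). Characterizing the training-conditional coverage of full conformal inference in high dimensions. arXiv:2502.20579.

\item{} Gupta, C., Kuchibhotla, A.K.~and Ramdas, A.~(2022). Nested conformal prediction and quantile out-of-bag ensemble methods. \emph{Pattern Recognition}~127, 108496.

\item{} Hong, L.~and Nasreddine, N.R.~(2025). On some practical challenges of conformal prediction. arXiv:2510.10324.

\item{} Kane, D.M.~(2014). The correct exponent for the Gotsman--Linial conjecture. \emph{Computational Complexity}~23, 151--175.

\item{} Landau, H.G.~(1953). On dominance relations and the structure of animal societies: III. \emph{Bulletin of Mathematical Biophysics}~15, 143--148.

\item{} Lei, J.~(2019). Fast exact conformalization of the lasso using piecewise linear homotopy. \emph{Biometrika}~106(4), 749--764.

\item{} Lei, J., Robins, J.~and Wasserman, L.~(2013). Distribution-free prediction sets. \emph{Journal of the American Statistical Association}~108(501), 278--287.

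\item{} Liang, R.~and Barber, R.F.~(2025). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. \emph{Annals of Statistics}~53.

\item{} OpenAI~(2026). Average sensitivity of polynomial threshold functions. Preprint, \url{https://github.com/openai/math}.

\item{} Peres, Y.~(2004). Noise stability of weighted majority. arXiv:math/0412377.

\item{} Soloff, J.A., Barber, R.F.~and Willett, R.~(2024). Bagging provides assumption-free stability. \emph{Journal of Machine Learning Research}~25.

\item{} Strassen, V.~(1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}~36, 423--439.

\item{} Vovk, V.~(2012). Conditional validity of inductive conformal predictors. \emph{Proceedings of the Asian Conference on Machine Learning}, 475--490.

\item{} Vovk, V.~(2015). Cross-conformal predictors. \emph{Annals of Mathematics and Artificial Intelligence}~74, 9--28.

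\item{} Vovk, V., Gammerman, A.~and Shafer, G.~(2005). \emph{Algorithmic Learning in a Random World}. New York: Springer.

\item{} Wilks, S.S.~(1941). Determination of sample sizes for setting tolerance limits. \emph{Annals of Mathematical Statistics}~12, 91--96.

\end{description}

\end{document}
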